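# WHEN DOES DATA LEARNABILITY IDENTIFY THE FEATURE SUBSPACE? SHARP SMOOTHNESS AND NOISE THRESHOLDS FOR AULC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The area under the learning curve (AULC) compares feature subspaces by their local kernel variance at equal model complexity. Its existing guarantee concerns an expected criterion, a noiseless $C^1$ response and independent redundant features. We prove recovery theorems for the criterion computed from the data, under both exhaustive search and backward elimination. Without noise, $s$ informative features are recovered among dependent candidates whenever the response is non-affine and Hölder of order $s/(s+1)$. No smaller exponent suffices. With noise, we find the exact limit of AULC for every feature density and every square-integrable response. For uniform features, this limit is the residual variance times a constant that increases strictly with dimension, which gives an exact critical noise level. For Gaussian features, arbitrarily weak noise can defeat AULC. Matching complexity in each row of the Gram matrix removes this failure and gives a sharp threshold for every feature density, with no smoothness or independence assumption.

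## 1 INTRODUCTION

Feature subspace discovery asks for the smallest set of observed variables that determines the regression of $Y$ on $X$. A missing variable leaves unexplained variance and is fairly easy to detect. A redundant variable is harder to exclude, because it leaves the optimal prediction error unchanged.

Anonymous (2027), cited below as [A], proposed comparing Gaussian smoothers whose normalized Gram matrices have equal trace. Extra coordinates then force a wider bandwidth, which raises the local variance of a smooth response. Propositions 2–3 and Corollary 1 of [A] turn this observation into an asymptotic preference for the true subspace. They concern expected variations on a finite complexity grid and assume noiseless data. They also require a pointwise variance floor for omitted features and, for overselection, independent redundant features, a local non-degeneracy condition and a $C^1$ response.

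We ask how far the preference extends, and what the empirical procedure selects. Our contributions are:

- **A sharp smoothness threshold.** We prove noiseless recovery without the independence, variance-floor or non-degeneracy assumptions. The required Hölder exponent is exactly $s/(s+1)$. Responses with jumps are also covered.
- **An exact limit and a sharp noise threshold.** We compute the limit of AULC without smoothness assumptions, and prove that equal complexity imposes a strictly increasing penalty on the dimension of uniform features.
- **A failure and a remedy.** Non-uniform features can reverse this penalty. A row-matched AULC retains it for every density.

## 2 RELATED WORK

The closest work is [A], which introduced the criterion, the bandwidth-scaling mechanism and the variation decomposition on which we build. The Delta test of Eirola et al. (2008) rests on a similar intuition, with nearest neighbors in place of kernels. Yao & Tong (1994) proved consistency of cross-validated kernel subset selection for smooth models. Comminges & Dalalyan (2012) obtained tight high-dimensional conditions under Sobolev-type assumptions.

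Among model-free methods, the guarantees of Azadkia & Chatterjee (2021) and Chatterjee, Niu & Bhattacharya (2026) allow many features but deliver a sufficient set, which may contain redundant ones. Jordan, Liu & Ruan (2021) studied sparsity without explicit penalties in kernel objectives. Ruan, Liu & Jordan (2025) proved exact recovery for a population kernel ridge objective when relevant and irrelevant features are independent. We keep the number of features fixed, and obtain exact recovery from samples with dependent features and measurable regression functions.

Several of our tools are classical. Local Poisson limits follow the approach of Penrose & Yukich (2003). The covering bound for kernel weights goes back to Devroye & Wagner (1980) and Spiegelman & Sacks (1980). We differentiate Poisson expectations by a Margulis–Russo formula (see Last & Zuyev, 2019), and use difference energies of the kind studied by Bourgain, Brezis & Mironescu (2001). Calibrating each kernel row separately is familiar from neighbor embeddings (Hinton & Roweis, 2002; McInnes et al., 2018).

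## 3 AULC: LIMITS AND RECOVERY THRESHOLDS

### 3.1 Kernel Weights and Empirical Variation

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Throughout, $p$ is fixed, $X$ has a density, and $\mathbb EY^2<\infty$. As in the theory of [A], the features have a fixed scale. For nonempty $S\subseteq[p]$, let $d=|S|$, let $f_S$ be the density of $X_S$, and let $v_S(x)=\operatorname{Var}(Y\mid X_S=x)$. Define

$$W_{ki}(h)=\frac{e^{-|X_{k,S}-X_{i,S}|^2/2h}}{Z_k(h)},\qquad Z_k(h)=\sum_j e^{-|X_{k,S}-X_{j,S}|^2/2h},\qquad C_n(h)=\frac1n\sum_k\frac1{Z_k(h)}.$$

The complexity $C_n$ decreases strictly from $1$ to $1/n$. Let $h_n(c)$ solve $C_n(h)=c$, and use uniform weights when $c\le1/n$. With these weights, the variation is

$$\hat I_n^S(c)=\min_{b\in\mathbb R^d}\frac1{2n}\sum_{k,i,j}W_{ki}W_{kj}\big[Y_i-Y_j-b\cdot(X_{i,S}-X_{j,S})\big]^2. \tag{1}$$

### 3.2 AULC and the Selected Subspace

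Set
$$\mathrm{AULC}_n^S=\int\hat I_n^S(c)\,\pi(dc).$$
Here $\pi$ is either Lebesgue measure on $(0,1)$ or a nonzero finite measure with finite support in $(0,1)$. The second case includes the trapezoidal rule of [A].

The *row-matched* AULC gives each row $k$ its own bandwidth, chosen so that $W_{kk}=c$, and is otherwise identical. Unless row matching is mentioned, AULC means the original version.

Exhaustive search returns a minimizer $\hat S_{\rm ex}$ over all nonempty sets. Backward elimination starts from $[p]$ and repeatedly makes the deletion that leaves the smallest AULC. It returns the best nonempty set $\hat S_{\rm BE}$ on its path.

**Assumption 1 (Minimal subspace).** There is a set $S^*$ of size $s\ge1$ such that
$$\Delta_S:=\mathbb E\big(\mathbb E[Y\mid X]-\mathbb E[Y\mid X_S]\big)^2$$
vanishes exactly when $S\supseteq S^*$.

Write $\mathbb E[Y\mid X]=m(X_{S^*})$ and $\sigma^2=\mathbb E\operatorname{Var}(Y\mid X)$, so that $\mathbb Ev_S(X_S)=\sigma^2+\Delta_S$. *Recovery* means $\mathbb P(\hat S_{\rm ex}=\hat S_{\rm BE}=S^*)\to1$.

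### 3.3 Theoretical Results

Take a Poisson process $\{u_j\}$ of intensity $\lambda(2\pi)^{-d/2}$ on $\mathbb R^d$, and put

$$Z=1+\sum_je^{-|u_j|^2/2},\quad Q=1+\sum_je^{-|u_j|^2},\quad a_d(\lambda)=\mathbb E\frac1Z,\quad \varphi_d(\lambda)=1-\mathbb E\frac Q{Z^2}.$$

Let $\Phi_d(c)=\varphi_d(a_d^{-1}(c))$. Let $\tilde\Phi_d(c)$ be the value of $1-\mathbb E[Q/Z^2]$ when each realization is first dilated so that $Z=1/c$. Define $\kappa_d=\int\Phi_d\,d\pi$ and $\tilde\kappa_d=\int\tilde\Phi_d\,d\pi$.

**Theorem 1 (Exact limit and dimension penalty).**

*(i) Let $\lambda_S(c)$ be the unique solution of $\mathbb E\,a_d(\lambda f_S(X_S))=c$. Then, in probability,*
$$\mathrm{AULC}_n^S\to\int\mathbb E\Big[v_S(X_S)\,\varphi_d\big(\lambda_S(c)f_S(X_S)\big)\Big]\pi(dc). \tag{2}$$
*If $X$ is uniform on a coordinate box, the limit is $\kappa_d\,\mathbb Ev_S(X_S)$.*

*(ii) If $\mathbb E|Y|^{2+\gamma}<\infty$ for some $\gamma>0$, the row-matched AULC converges in probability to $\tilde\kappa_d\,\mathbb Ev_S(X_S)$, whatever the density of $X$.*

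*(iii) With $\kappa_0=\int(1-c)\,d\pi$ and $\kappa_\infty=\int(1-c^2)\,d\pi$,*
$$\kappa_0<\kappa_1<\kappa_2<\dots<\kappa_\infty,\qquad \kappa_0<\tilde\kappa_1<\tilde\kappa_2<\dots<\kappa_\infty.$$

Without noise, the limit vanishes on every superset of $S^*$, so selection depends on rates. Call a set *regular* if it is the closure of a bounded connected Lipschitz domain.

**Assumption 2 (Regular noiseless model).** $Y=m(X_{S^*})$, where $m$ is bounded and not a.e. affine on the regular support $\Omega$ of $X_{S^*}$. For each $S\supsetneq S^*$, the support of $X_S$ is $\Omega\times\Omega_S$ with $\Omega_S$ regular. For each $S\supseteq S^*$, $f_S$ is bounded above and away from zero on its support.

For $D\subset\mathbb R^d$, define

$$\mathcal E_r(g;D)=r^{-d}\iint_{x,y\in D,\ |x-y|\le r}(g(x)-g(y))^2\,dx\,dy,$$

$$\omega(r)^2=\mathcal E_r(m;\Omega),\qquad \rho_d(n)=\int\omega\big(1\wedge(cn)^{-1/d}\big)^2\pi(dc).$$

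Thus $\omega$ is an $L^2$ modulus of continuity. A $\beta$-Hölder function has $\omega(r)=O(r^\beta)$.

**Theorem 2 (Sharp smoothness threshold).** *Under Assumptions 1 and 2:*

*(i) For $S\supseteq S^*$, $\mathbb E\,\mathrm{AULC}_n^S=O(\rho_d(n))$. If $d\ge2$, then $\rho_d(n)/\mathrm{AULC}^S_n$ is also bounded in probability.*

*(ii) Recovery holds if $\omega(r)=O(r^{s/(s+1)})$ as $r\to0$. It also holds if $\omega(r)\asymp r^\beta$ for some $\beta>0$.*

*(iii) For every $s\ge1$ and $0<\beta<s/(s+1)$, there is such a model, with $s+1$ independent features and $\beta$-Hölder $m$, in which both selectors satisfy $\liminf_n\mathbb P(\hat S=S^*)=0$.*

The proofs also apply to the criterion analyzed in [A], where the expectation precedes the minimization over $b$. Our upper bound uses $b=0$, and that criterion dominates $\mathbb E\hat I_n^S$. With "regular support" read as above, Corollary 1 of [A] is therefore a special case.

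**Theorem 3 (Sharp noise threshold).** *Let Assumption 1 hold and $\sigma^2>0$.*

*(i) Let $X$ be uniform on a coordinate box, and set*
$$\sigma_{\rm crit}^2=\min_{1\le|S|<s}\frac{\kappa_{|S|}\,\Delta_S}{\kappa_s-\kappa_{|S|}}\qquad(\min\emptyset=\infty). \tag{3}$$
*If $\sigma^2<\sigma^2_{\rm crit}$, recovery holds. If $\sigma^2>\sigma^2_{\rm crit}$, then $\mathbb P(|\hat S_{\rm ex}|<s)\to1$.*

*(ii) For the row-matched AULC, the same statements hold with $\tilde\kappa$ in place of $\kappa$, for every density of $X$, provided $\mathbb E|Y|^{2+\gamma}<\infty$ for some $\gamma>0$.*

*(iii) Let $\Delta=\min_{1\le|S|<s}\Delta_S$. In both cases, recovery holds if $\pi$ is Lebesgue measure and $\sigma^2\le3\Delta$, or if $\pi$ is carried by $(0,\Delta/\sigma^2]$.*

*(iv) Let $X\sim N(0,I_p)$, with additive noise independent of $X$. There is $p_0$, depending only on $s$ and $\pi$, such that for $p\ge p_0$ both selectors based on the original AULC satisfy $\mathbb P(\hat S=S^*)\to0$.*

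All proofs are in Appendix A.

## 4 EXAMPLES

We apply the theorems to three systems that [A] studies experimentally.

### 4.1 Friedman #1 with Noise

Let $X$ be uniform on $[0,1]^{10}$ and
$$m(x)=10\sin(\pi x_1x_2)+20(x_3-\tfrac12)^2+10x_4+5x_5.$$
Deleting $x_3$, $x_4$ or $x_5$ gives $\Delta_S=20/9$, $25/3$ or $25/12$, respectively. Deleting $x_1$ or $x_2$ costs at least $25(\frac12-\frac4{\pi^2})>25/12$, as one sees by restricting the retained variable to $[\frac12,1]$ and the angle to $[0,\frac\pi2]$. Hence $\Delta=25/12$, and the integrated AULC recovers $S^*$ for all $\sigma^2\le25/4$. Above the finite level (3), exhaustive search underselects even as $n\to\infty$.

### 4.2 A Discontinuous System

The response in Eq. 11 of [A] is Lipschitz on three strips and jumps across their boundaries. Pairs within a strip contribute $O(r^2)$ to $\omega(r)^2$, and pairs crossing a boundary contribute order $r$. Thus $\omega(r)\asymp r^{1/2}$, and Theorem 2(ii) gives recovery.

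### 4.3 Parity with Dependent Redundancy

Consider the Madelon-like system with uniform vertices, isotropic Gaussian perturbations and Gaussian noise features. If the informative features have perturbation variance $\tau^2$, then $m(x)=\prod_{j\le5}\tanh(x_j/\tau^2)$ and $\sigma^2>0$. The joint density is everywhere positive, so Assumption 1 holds. By Theorem 3(iii), the row-matched AULC recovers the five informative features on any grid of sufficiently small complexities.

## 5 DISCUSSION

Equal complexity discourages redundant features through two mechanisms. Without noise, extra dimensions widen the kernel, and this suffices down to Hölder exponent $s/(s+1)$. With noise, extra dimensions spread the same total weight over more neighbors, so more of the noise variance is recorded. Variation in the feature density can counteract the second mechanism, and row matching eliminates that interference.

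Our results are asymptotic for a fixed distribution and fixed $p$. The grid in Theorem 3(iii) requires a lower bound on $\Delta/\sigma^2$. Growing $p$ and a data-driven choice of grid remain open.

## A THEORETICAL ANALYSIS

When $S$ is fixed, we write $X,f,v$ for $X_S,f_S,v_S$. Constants in $\lesssim$ and $\asymp$ may depend on the model and on $\pi$, but not on $n$ or the spatial scale.

### A.1 The Dimension Penalty

Put $\alpha=d/2$. The points $z_j=|u_j|^2/2$ form a Poisson process on $(0,\infty)$ with intensity $\nu(dz)=\lambda z^{\alpha-1}dz/\Gamma(\alpha)$. This makes sense for all real $\alpha>0$. Write $k=e^{-z}$ and $\Psi(t)=\int(1-e^{-tk})\,d\nu$. The Poisson Laplace functional and the Mecke formula give

$$a=\int_0^\infty e^{-t-\Psi(t)}dt,\qquad 1-\varphi=\int_0^\infty te^{-t-\Psi(t)}\Big(1+\int k^2e^{-tk}d\nu\Big)dt. \tag{4}$$

In particular, $a$ is continuous and strictly decreasing in $\lambda$. Since $\int k\,d\nu=\lambda$, we have $\lambda(1-e^{-t})\le\Psi(t)\le\lambda t$. Together with $1<Q<Z$ a.s. and Jensen's inequality, this yields

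$$\frac1{1+\lambda}\le a\le\frac1\lambda,\qquad 1-a<\varphi<1-a^2. \tag{5}$$

Adding a point of kernel value $k$ decreases $a$ by $A(k)$ and increases $\varphi$ by $B(k)$, where
$$A(k)=\mathbb E\Big[\frac1Z-\frac1{Z+k}\Big],\qquad B(k)=\mathbb E\Big[\frac Q{Z^2}-\frac{Q+k^2}{(Z+k)^2}\Big].$$

**Lemma 1 (Effect of one neighbor).** *The ratio $B(k)/A(k)$ is strictly decreasing on $(0,1)$.*

*Proof.* Put $G=Q/Z^2$, $y=1/(Z+k)$ and $H=Zy\,[G(2Z+k)-k]$. Expanding gives $A=k\,\mathbb E[y/Z]$ and $B=k\,\mathbb E[Hy/Z]$. Thus $B/A=\mathbb E_kH$, where $\mathbb E_k$ is expectation under the law with density proportional to $y/Z$.

We have $\partial_kH=-(1+G)Z^2y^2$ and $\partial_k\log(y/Z)=-y$. Therefore
$$(B/A)'=-\mathbb E_k[(1+G)Z^2y^2]-\operatorname{Cov}_k(H,y).$$
Moreover,
$$H-y=Zy\Big[\frac{2Q-1}Z-k(1-G)\Big].$$
The bracket lies in $[-1,2]$ because $1\le Q\le Z$. Hence
$$-\operatorname{Cov}_k(H,y)=\tfrac14\big[\operatorname{Var}_k(H-y)-\operatorname{Var}_k(H+y)\big]\le\mathbb E_k[Z^2y^2].$$
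It follows that $(B/A)'\le-\mathbb E_k[GZ^2y^2]<0$. □

*Proof of Theorem 1(iii).* By dominated convergence, the expressions in (4) are $C^1$ in $(\alpha,\lambda)$, and $\partial_\lambda a<0$. So $a=c$ defines a $C^1$ curve $\lambda(\alpha)$. Along it, the $\alpha$-derivative of the log-density of $\nu$ has the form $\log(z/z_0)$ for some $z_0>0$. Differentiating (4) gives

$$0=\int A(e^{-z})\log\frac z{z_0}\,d\nu,\qquad\frac{d\varphi}{d\alpha}=\int B(e^{-z})\log\frac z{z_0}\,d\nu.$$

Subtracting a multiple of the first identity from the second,
$$\frac{d\varphi}{d\alpha}=\int\Big[\frac BA(e^{-z})-\frac BA(e^{-z_0})\Big]A(e^{-z})\log\frac z{z_0}\,d\nu>0$$
by Lemma 1. With (5), this shows $1-c<\Phi_d(c)<\Phi_{d+1}(c)<1-c^2$.

For row matching, couple all dimensions through a unit-rate Poisson process $\{\Gamma_j\}$ on $(0,\infty)$. The kernel values in dimension $d$ are $k_d(\Gamma_j)$, where $k_d(x)=\exp(-b_dx^{2/d})$ and the random number $b_d>0$ makes their sum $1/c-1$. The difference $k_d-k_{d+1}$ changes sign exactly once, from positive to negative, at some $x_0$. The sum $w=k_d+k_{d+1}$ is strictly decreasing. Since the two families of kernel values have equal sums,
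$$\sum_j(k_d^2-k_{d+1}^2)(\Gamma_j)=\sum_j(k_d-k_{d+1})(\Gamma_j)\,[w(\Gamma_j)-w(x_0)]>0.$$
Also $1<Q<1/c$. Hence $1-c<\tilde\Phi_d(c)<\tilde\Phi_{d+1}(c)<1-c^2$. Integrate both chains against $\pi$. □

For the same loss of self-weight, a distant neighbor contributes more variance than a close one. Higher dimensions supply relatively more distant neighbors.

### A.2 The Limit of the Variation at Equal Complexity

Suppose first that $|Y|\le M$. Let $\epsilon_n=n^{-1/d}$, and describe the sample as seen from $X_k$ by
$$\eta_{n,k}=\sum_{i=1}^n\delta_{((X_i-X_k)/\epsilon_n,\;Y_i)}.$$
We identify a measure $\eta$ on $\mathbb R^d\times[-M,M]$ with the finite measure $e^{-|u|}\eta(du,dy)$, and use the weak topology. This is a Polish space.

Let $P(dy\mid x)$ be the conditional law of $Y$. Given $(X,Y)$, let $\eta_\infty$ be $\delta_{(0,Y)}$ plus a Poisson process of intensity $f(X)\,du\,P(dy\mid X)$.

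**Lemma 2 (Local limit).** *The empirical law $n^{-1}\sum_k\delta_{\eta_{n,k}}$ converges weakly, in probability, to the law of $\eta_\infty$. This remains true if the points $X_i$ are displaced by uniformly $o(\epsilon_n)$ amounts.*

*Proof.* Almost every $x$ is a Lebesgue point of all the functions $f(\cdot)\,\mathbb E[Y^j\mid X=\cdot]$, $j\ge0$. Approximate identities with an integrable, radially decreasing majorant converge at Lebesgue points (Stein & Weiss, 1971, Theorem I.1.25). Apply this to $e^{-|u|}g(u)$ with $g$ bounded and continuous. By polynomial approximation in $y$ and convergence of the total masses,
$$e^{-|u|}f(x+\epsilon_nu)\,P(dy\mid x+\epsilon_nu)\,du\ \Rightarrow\ e^{-|u|}f(x)\,P(dy\mid x)\,du. \tag{6}$$

For $l=1,2$, let $G_l=e^{-|u|}g_l(u,y)$ with $g_l\ge0$ bounded and continuous. Condition on $(X_l,Y_l)=(x_l,y_l)$, where $x_1\ne x_2$ both satisfy (6). Put $\xi_l=1-\exp\{-G_l((X_3-x_l)/\epsilon_n,Y_3)\}$. Then
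$$\mathbb E\,e^{-\eta_{n,1}(G_1)-\eta_{n,2}(G_2)}=e^{-G_1(0,y_1)-G_2(0,y_2)+o(1)}\big(1-\mathbb E\xi_1-\mathbb E\xi_2+\mathbb E\xi_1\xi_2\big)^{n-2}.$$
Here $\xi_1\xi_2\lesssim e^{-|x_1-x_2|/\epsilon_n}=o(1/n)$, and (6) gives
$$n\,\mathbb E\xi_l\to f(x_l)\iint(1-e^{-G_l})\,P(dy\mid x_l)\,du.$$

Now integrate over the conditioning variables. Convergence of Laplace functionals for all bounded continuous nonnegative test functions implies convergence in distribution of finite random measures (Kallenberg, 2017, Chapter 4). Thus $(\eta_{n,1},\eta_{n,2})$ converges to two independent copies of $\eta_\infty$. By exchangeability, $n^{-1}\sum_kF(\eta_{n,k})\to\mathbb EF(\eta_\infty)$ in $L^2$ for every bounded continuous $F$. This proves the first claim.

A uniform $o(\epsilon_n)$ displacement changes $e^{-|u|}\eta_{n,k}$, in bounded-Lipschitz norm, by $o(1)$ times its mass. These masses are tight, which proves the second claim. □

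*Proof of Theorem 1(i)–(ii).*

**Step 1: bandwidths.** Keep $|Y|\le M$ and fix $c$. By passing to subsequences, we may assume that the convergence in Lemma 2 is almost sure.

Let $Z(\eta,t)$ be the mass of $e^{-|u|^2/2t}\eta$. Let $V(\eta,t)$ be the covariance matrix of $(u,y)$ under this measure after normalization. Both are jointly continuous for $\eta\ne0$ and $t>0$. Therefore
$$C_n(t\epsilon_n^2)\to\mathbb E\,a_d\big((2\pi t)^{d/2}f(X)\big).$$
The limit decreases continuously and strictly from $1$ to $0$. Hence $h_n(c)/\epsilon_n^2\to t(c)$, where $(2\pi t(c))^{d/2}=\lambda_S(c)$.

Under row matching, the rescaled bandwidth is instead $t(\eta)=\inf\{t:Z(\eta,t)\ge1/c\}$. This map is a.s. continuous at $\eta_\infty$, because $Z(\eta_\infty,\cdot)$ increases strictly from $1$ to $\infty$.

In either case, let $V_{n,k}$ be the covariance matrix of row $k$ at its actual bandwidth. By the continuous mapping theorem, the empirical law of the $V_{n,k}$ converges to the law of the corresponding matrix $V$ of $\eta_\infty$.

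**Step 2: the fitted slope.** After rescaling $b$,
$$\hat I_n^S(c)=\min_b\ (-b,1)\Big(\frac1n\sum_kV_{n,k}\Big)(-b,1)^\top.$$
Taking $b=0$ and using $V_{yy}\le M^2$ gives $\limsup\hat I_n^S(c)\le\mathbb EV_{yy}$.

For the reverse inequality, put $\chi_L(V)=\min(1,L/\operatorname{tr}V_{uu})$. The map $V\mapsto\chi_L(V)V$ is bounded and continuous on these covariance matrices, so
$$\frac1n\sum_kV_{n,k}\succeq\frac1n\sum_k\chi_L(V_{n,k})V_{n,k}\to\mathbb E[\chi_LV].$$
Given $X$ and the positions in $\eta_\infty$, the marks are i.i.d. Consequently, $V_{uy}$ has conditional mean zero, and $V_{yy}$ has conditional mean $v(X)(1-\sum_jW_j^2)$, where the $W_j$ are the normalized weights. Thus $\mathbb E[\chi_LV]$ is block diagonal. Its $uu$ block is positive definite because the Poisson points affinely span $\mathbb R^d$.

Continuity of the Schur complement gives $\liminf\hat I_n^S(c)\ge\mathbb E[\chi_LV_{yy}]$. Letting $L\to\infty$,
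$$\hat I_n^S(c)\to\mathbb E\Big[v(X)\Big(1-\sum_jW_j^2\Big)\Big].$$
For a common bandwidth, this is the integrand in (2). Row-matched weights are invariant under dilation, so their law does not depend on $X$, and the limit is $\tilde\Phi_d(c)\,\mathbb Ev(X)$. Since $\hat I_n^S\le M^2$, the convergence holds in $L^1$ and may be integrated against $\pi$.

**Step 3: unbounded responses.** For fixed features, $\sqrt{\mathrm{AULC}}$ is a seminorm in the response vector. For a response $\xi$, (1) is at most $n^{-1}\sum_{k,i}W_{ki}\xi_i^2$.

For a common bandwidth, partition $\mathbb R^d$ into cubes of side $\sqrt h$. If $X_k$ lies in a cube containing $N$ sample points, then $Z_k\ge e^{-d/2}N$. Hence
$$\sum_{k:\,X_k\in\text{cube}}\frac1{Z_k(h)}\le e^{d/2}. \tag{7}$$
Summing the supremum of the Gaussian over all cubes gives $\sum_kW_{ki}\lesssim1$, uniformly in $h$ and $i$. Thus $\mathbb E\,\mathrm{AULC}[\xi]\lesssim\|\xi\|_2^2$.

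Under row matching, each row is a mixture of uniform distributions on the sample points in balls centered at $X_k$. So $\sum_iW_{ki}\xi_i^2$ is at most the centered maximal function of $\xi^2$ with respect to the empirical measure. For $q>1$ and any Radon measure on $\mathbb R^d$, this maximal operator is bounded on $L^q$ by a constant depending only on $q$ and $d$ (Mattila, 1995, Theorem 2.19). Taking $q=1+\gamma/2$ and applying Jensen's inequality gives $\mathbb E\,\mathrm{AULC}[\xi]\lesssim\|\xi\|_{2+\gamma}^2$.

The square roots of the claimed limits are also seminorms in $Y$, bounded by a multiple of $\|Y\|_2$. Apply these bounds to the difference between $Y$ and its truncation at $\pm M$, and let $M\to\infty$. □

### A.3 Local Regularity without Derivatives

Assumption 2 is in force in A.3 and A.4. Fix $S\supseteq S^*$, let $D$ be the support of $X_S$, and let $\mathcal V=\operatorname{span}(m,x_1,\dots,x_d)$. Regularity implies that $D\cap B(x,r)$ has volume $\asymp r^d$, uniformly in $x\in D$ and $r\le1$.

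**Lemma 3 (Difference energies).** *For $0<r\le1$:*

*(a) $r^2\|g\|_\infty^2\lesssim\mathcal E_r(g;D)$ for all $g\in\mathcal V$. In particular, $\omega(r)\gtrsim r$.*

*(b) $(r/R)^{s/2}\omega(r)\le\omega(R)\lesssim(R/r)\,\omega(r)$ for all $R\ge r$.*

*(c) $\min_b\mathcal E_r(m-b\cdot x;D)\asymp\mathcal E_r(m;D)\asymp\omega(r)^2$.*

*Proof.* On a convex set $D'$, divide each segment into $\ell$ equal parts. Cauchy–Schwarz and a change of variables give
$$\mathcal E_{\ell r}(g;D')\le\ell^2\mathcal E_r(g;D'). \tag{8}$$

(a) By connectedness, $\Omega$ contains a ball on which $m$ is not a.e. affine. Let $D'$ be this ball, multiplied by a ball in $\Omega_S$ if $S\ne S^*$. Taking $\ell=\lceil\operatorname{diam}(D')/r\rceil$ in (8) gives
$$\iint_{D'\times D'}(g(x)-g(y))^2\lesssim r^{-2}\mathcal E_r(g;D).$$
The left side is a positive definite form on the finite-dimensional space $\mathcal V$, so it dominates a multiple of $\|g\|_\infty^2$.

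(b) The first inequality is immediate. For the second, cover $\Omega$ by finitely many relatively open sets, each a bi-Lipschitz image of a convex set. There is $r_*>0$ such that any two points within distance $r_*$ lie in a common set. For $R\le r_*$, apply (8) in each chart with $\ell\asymp R/r$, and sum. For $R>r_*$, part (a) gives $\omega(R)\lesssim1\lesssim R\lesssim(R/r)\omega(r)$.

(c) Integrating out the redundant coordinates gives $\omega(r/2)^2\lesssim\mathcal E_r(m;D)\lesssim\omega(r)^2$, and the two ends are comparable by (b). By the triangle inequality and (a),
$$\mathcal E_r(m;D)\lesssim\mathcal E_r(m-b\cdot x;D)+r^2|b|^2\lesssim\mathcal E_r(m-b\cdot x;D).$$
Taking $b=0$ gives the opposite bound on the minimum. □

### A.4 Rejection of Overselection without Noise

Since $D$ is bounded, (7) gives the deterministic estimate
$$C_n(r^2)\lesssim\frac1{nr^d},\qquad 0<r\le1. \tag{9}$$

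**Proposition 1 (Upper bound).** $\mathbb E\,\mathrm{AULC}_n^S\lesssim\rho_d(n)$.

*Proof.* At $b=0$, the expression in (1) is at most $\bar I(h)=n^{-1}\sum_{k,i}W_{ki}(h)(Y_i-Y_k)^2$. Put $r_j=2^jn^{-1/d}$ for $j\ge0$, and $r_{-1}=0$.

Suppose $j\ge1$, $r_j\le1$ and $r_{j-1}<\sqrt h\le r_j$. Then $Z_1(h)\ge1+e^{-1/2}N'$, where $N'$ counts the indices $l\ge3$ with $|X_l-X_1|\le r_{j-1}$. A binomial variable with parameters $(n-2,q)$ satisfies $\mathbb E(1+N')^{-1}\le1/((n-1)q)$. Hence
$$\mathbb E\Big[\sup_{r_{j-1}<\sqrt h\le r_j}\frac1{Z_1(h)}\,\Big|\,X_1,X_2\Big]\lesssim\frac1{nr_j^d}.$$
For $j=0$, the same bound follows from $Z_1\ge1$. Splitting into shells of width $r_j$ and using Lemma 3(b),
$$\begin{aligned}\mathbb E\sup_{r_{j-1}<\sqrt h\le r_j}\bar I(h)&\lesssim r_j^{-d}\iint_{D\times D} e^{-|x-y|^2/2r_j^2}(m(x)-m(y))^2\\&\lesssim\sum_{\ell\ge1}e^{-(\ell-1)^2/2}\ell^d\,\omega(\ell r_j)^2\lesssim\omega(r_j)^2.\end{aligned}$$

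By (9), $\sqrt{h_n(c)}>r_{j-1}$ forces $c\le C2^{-jd}$, for a constant $C\ge1$. Bandwidths beyond the last $r_j\le1$ force $c\le C/n$, and there we use boundedness of $m$. Thus
$$\mathbb E\,\mathrm{AULC}_n^S\lesssim\sum_{j\ge0:\,r_j\le1}\pi\big((0,C2^{-jd}]\big)\,\omega(r_j)^2+\pi\big((0,C/n]\big).$$
For a finite grid, only boundedly many terms survive, and each is $\lesssim\omega(n^{-1/d})^2\asymp\rho_d(n)$. For Lebesgue measure, the right side is comparable to the dyadic decomposition of $\rho_d(n)$, by Lemma 3(b). □

**Proposition 2 (Lower bound).** *Let $d\ge2$, $c_1<1$ and $\varepsilon>0$. There are $\delta>0$ and $n_0$ such that, whenever $n_0/n\le c\le c_1$,*
$$\mathbb P\Big(\hat I_n^S(c)\ge\delta\,\omega\big((cn)^{-1/d}\big)^2\Big)\ge1-\varepsilon.$$

*Proof.* Take $L\ge2$ large, and put $n_0=L^d$, $r=L(cn)^{-1/d}\le1$ and $N=nr^d=L^d/c$. Since $d\ge2$, both $N$ and $nr^2$ are at least $L^2$. Constants in Steps 1–3 do not depend on $L$ or $c$.

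**Step 1: close pairs.** Consider the quadratic form on $\mathcal V$
$$T(g)=\frac1{nN}\sum_{i\ne j}\xi_{ij},\qquad\xi_{ij}=\mathbf 1\{|X_i-X_j|\le r\}\,(g(X_i)-g(X_j))^2.$$
Its mean satisfies $\bar T(g)\asymp\mathcal E_r(g;D)$. Terms with disjoint index pairs are independent, so
$$\operatorname{Var}T(g)\lesssim\frac{n^2\,\mathbb E\xi_{12}^2+n^3\,\mathbb E\xi_{12}\xi_{13}}{n^2N^2}\lesssim\frac{\|g\|_\infty^2\bar T(g)}n\lesssim\frac{\bar T(g)^2}{nr^2}.$$
The last step uses Lemma 3(a). Choose a $\bar T$-orthonormal basis of $\mathcal V$. By polarization, each entry of $T-\bar T$ has second moment $O(L^{-2})$. Hence $T\succeq\bar T/2$ with probability $1-O(L^{-2})$.

**Step 2: typical neighborhoods.** Call $i$ *good* if
$$\#\{k:|X_k-X_i|\le r\}\ge N/C_0\qquad\text{and}\qquad\sum_le^{-|X_l-X_i|^2/4r^2}\le C_0N.$$
Given $X_i$ and $X_j$, each quantity is, apart from two terms, a sum of independent $[0,1]$-valued variables with total mean $\asymp N$. For a suitable constant $C_0$, Chebyshev's inequality gives $\mathbb P(i\text{ is not good}\mid X_i,X_j)\lesssim1/N$.

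The part of $T$ in which $i$ is not good is positive semidefinite, and its expected trace in the chosen basis is $O(1/N)$. By Markov's inequality and Step 1, the remaining part satisfies $T_{\rm good}\succeq\bar T/4$ with probability $1-O(L^{-2})$.

**Step 3: the bandwidth.** By (9), $C_n(r^2)\lesssim c/L^d$. So $h_n(c)<r^2$ for large $L$.

Put $h_-=r^2/L^4$. Then $\mathbb E[Z_k(h_-)-1]\lesssim nh_-^{d/2}=L^{-d}/c$. By Markov's inequality, $n^{-1}\sum_kZ_k(h_-)<1/c$ with probability $1-O(L^{-d}/(1-c_1))$. On this event, Jensen's inequality gives $C_n(h_-)>c$, and so $h_n(c)>h_-$.

**Step 4: comparison with the criterion.** Fix $L$ so that all these events hold with probability at least $1-\varepsilon$. Let $i$ be good, and let $X_j$ and $X_k$ lie within $r$ of $X_i$. The numerators of $W_{ki}$ and $W_{kj}$ are at least $e^{-2L^4}$. Since $|X_l-X_k|^2\ge\frac12|X_l-X_i|^2-r^2$, we also have $Z_k\le e^{1/2}C_0N$.

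There are at least $N/C_0$ such indices $k$. Hence $\sum_kW_{ki}W_{kj}\ge\delta_L/N$ for some $\delta_L>0$, and
$$\hat I_n^S(c)\ge\frac{\delta_L}2\min_bT_{\rm good}(m-b\cdot x)\ge\frac{\delta_L}8\min_b\bar T(m-b\cdot x).$$
Lemma 3(c) and the first inequality in Lemma 3(b) finish the proof. □

*Proof of Theorem 2(i).* Proposition 1 is the upper bound. For a finite grid, the lower bound follows from Proposition 2 at any one grid point.

For Lebesgue measure, $\omega(r)\gtrsim r$ and $d\ge2$ give $\rho_d(n)\gtrsim(\log n)/n$. So the range $c<n_0/n$ contributes $o(\rho_d(n))$ to $\rho_d(n)$. By Lemma 3(b), the range $c>\frac12$ contributes no more than a constant times the range $[\frac14,\frac12]$. Thus the measure $\omega((cn)^{-1/d})^2dc$ on $[n_0/n,\frac12]$ has mass $\gtrsim\rho_d(n)$ for large $n$.

By Fubini's theorem and Markov's inequality, with probability at least $1-2\varepsilon$ the bound of Proposition 2 holds on a set carrying half of this mass. On that event, $\mathrm{AULC}_n^S\gtrsim\delta\rho_d(n)$. □

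### A.5 Consequences for the Selected Subspace

Suppose that, among sets of any given size, every superset of $S^*$ has smaller AULC than every other set. Then backward elimination deletes only redundant features until it reaches $S^*$. If $S^*$ is also the unique global minimizer, both selectors return it. We verify that these two properties hold with probability tending to one.

*Proof of Theorem 2(ii).* By (2) and $\varphi_d>0$, the limit of $\mathrm{AULC}_n^S$ is zero for $S\supseteq S^*$ and positive otherwise. This gives the first property and rejects underselection. By Theorem 2(i), it remains to show that $\rho_s(n)=o(\rho_d(n))$ for $d>s$.

Put $J_\gamma(n)=\int(1\wedge(cn)^{-\gamma})\,\pi(dc)$. For a finite grid, $J_\gamma\asymp n^{-\gamma}$. For Lebesgue measure, $J_\gamma$ has order $n^{-\gamma}$, $(\log n)/n$ or $1/n$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. In both cases,
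$$J_\gamma=o(J_{\gamma'})\qquad\text{if }\gamma>\gamma'\text{ and }0<\gamma'\le1. \tag{10}$$

If $\omega(r)\asymp r^\beta$, then $\beta\le1$ by Lemma 3(a), and $\rho_d\asymp J_{2\beta/d}$. Since $2\beta/d\le1$ for $d>s$, (10) applies.

Now let $\omega(r)=O(r^{s/(s+1)})$. If $\liminf_{r\to0}\omega(r)/r<\infty$, Lemma 3(a)–(b) gives $\omega(r)\asymp r$, which is the previous case. Otherwise $\omega(r)/r\to\infty$. For each fixed $M$, the range $cn\le M$ contributes $o(J_{2/d})$ to $J_{2/d}$, so $\rho_d/J_{2/d}\to\infty$. Therefore
$$\rho_s\lesssim J_{2/(s+1)}\le J_{2/d}=o(\rho_d).\qquad\square$$

*Proof of Theorem 3(i)–(iii).* By Theorem 1, the limit for $S$ is $\kappa_{|S|}(\sigma^2+\Delta_S)$, with $\tilde\kappa$ in place of $\kappa$ under row matching. Among sets of equal size, supersets of $S^*$ have strictly smaller limits than all others.

If $|S|\ge s$ and $S\ne S^*$, the limit exceeds $\kappa_s\sigma^2$, by Theorem 1(iii) and Assumption 1. If $|S|<s$, it exceeds $\kappa_s\sigma^2$ exactly when
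$$\sigma^2<\frac{\kappa_{|S|}\Delta_S}{\kappa_s-\kappa_{|S|}}.$$
So below the threshold, $S^*$ is the unique minimizer of the limits. Above it, some smaller set strictly beats every set of size at least $s$. There are finitely many sets, so (i) and (ii) follow.

For (iii), Theorem 1(iii) gives
$$\frac{\kappa_{|S|}}{\kappa_s-\kappa_{|S|}}>\frac{\int(1-c)\,d\pi}{\int c(1-c)\,d\pi}.$$
The right side equals $3$ for Lebesgue measure. It is at least $1/c_0$ if $\pi$ is carried by $(0,c_0]$. □

### A.6 Failure of the Subspace Preference

Let $K_S$ be the value of (2) when $v_S\equiv1$. By (5), $K_S>\kappa_0$. Also by (5),
$$\varphi_d(\lambda)\le1-a+a(1-a)\le1-a_d(\lambda)+e^{-|\log\lambda|}.$$
Consequently, if $\log f_S(X_S)$ has a density bounded by $\theta$, then
$$K_S\le\kappa_0+2\theta\,\pi((0,1)). \tag{11}$$
The full set $[p]$ lies on every elimination path. So neither selector returns $S^*$ when $[p]$ has the smaller AULC.

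*Proof of Theorem 3(iv).* The limits for $S^*$ and $[p]$ are $\sigma^2K_{S^*}$ and $\sigma^2K_{[p]}$. The constant $K_{S^*}>\kappa_0$ depends only on $s$ and $\pi$. Up to an additive constant, $-\log f_{[p]}(X)$ has the Gamma$(p/2)$ law, whose density is $O(p^{-1/2})$ uniformly. By (11), $K_{[p]}<K_{S^*}$ for all large $p$. □

*Proof of Theorem 2(iii).* Let $X_{S^*}$ be uniform on $[0,1]^s$. Let the remaining feature be independent of it, with density $1/(Mx)$ on $[1,e^M]$. Then (11) applies to $[p]$ with $\theta=1/M$. Fix $M$ so large that $K_{[p]}<K_{S^*}$. Below, $S$ is either $S^*$ or $[p]$.

**Step 1: fast oscillations act as noise.** Since $\beta<s/(s+1)$, we can choose $\gamma$ with
$$\frac1s<\gamma<\frac1{\beta(s+1)}.$$
Put $F_n=\lceil n^\gamma\rceil$ and $\xi_n(x)=\sum_{j\le s}\cos(2\pi F_nx_j)$. We claim that
$$\mathrm{AULC}_n^S[\xi_n]\to\tfrac s2K_S\quad\text{in probability}. \tag{12}$$

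Take an i.i.d. sample $X_i'$ from the design, and independent uniform vectors $U_i$ on $[0,1]^s$. Define $X_i$ by replacing the first $s$ coordinates of $X_i'$ with $(\lfloor F_nX'_{ij}\rfloor+U_{ij})/F_n$. The $X_i$ are again an i.i.d. sample from the design. The response $\xi_n(X_i)=\sum_j\cos(2\pi U_{ij})$ is independent of $X_i'$ and has variance $s/2$. Moreover,
$$|X_i-X_i'|\le\sqrt s/F_n=o(n^{-1/|S|}).$$
The second claim of Lemma 2, followed by Steps 1–2 of the proof of Theorem 1(i), gives (12).

**Step 2: one function containing all scales.** For a rapidly increasing sequence $n_\ell$, put
$$\theta_\ell=2^{-\ell}F_{n_\ell}^{-\beta},\qquad m=\sum_{\ell\ge1}\theta_\ell\,\xi_{n_\ell}.$$
The $\ell$-th term has $\beta$-Hölder norm $O(2^{-\ell})$, so $m$ is $\beta$-Hölder. It is a sum of nonconstant periodic functions of the individual coordinates, so Assumptions 1 and 2 hold.

Write $m=m_{<\ell}+\theta_\ell\xi_{n_\ell}+m_{>\ell}$. Once $n_1,\dots,n_{\ell-1}$ are fixed, $m_{<\ell}$ is a fixed Lipschitz function. By Proposition 1 and the choice of $\gamma$,
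$$\mathbb E\,\mathrm{AULC}_n^S[m_{<\ell}]=O\big(n^{-2/(s+1)}\log n\big)=o(F_n^{-2\beta}).$$
We may therefore choose $n_\ell$ inductively so that this expectation at $n=n_\ell$ is at most $\theta_\ell^2/\ell$, and so that $\theta_\ell\le\theta_{\ell-1}/\ell$. The second condition gives $\|m_{>\ell}\|_\infty=o(\theta_\ell)$.

Since $\sqrt{\mathrm{AULC}}$ is a seminorm, (12) yields
$$\theta_\ell^{-2}\,\mathrm{AULC}^S_{n_\ell}[m]\to\tfrac s2K_S\quad\text{in probability}.$$
Along $n_\ell$, the full set therefore beats $S^*$ with probability tending to one. □
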